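# Manifold Regularization Is Minimax for Lipschitz Regression under Every Marginal Distribution, up to a Squared Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Manifold regularization adds a graph penalty to kernel least squares in order to use the geometry of the marginal distribution. We ask how much of that geometry it can use. The input space is an arbitrary compact metric space, the outputs are bounded, and the regression function is Lipschitz. Nothing is assumed about the marginal. For each known marginal we determine the minimax $L^2$ risk from $m$ labels, up to a factor $C\log^2 m$ with $C$ absolute, by a variational problem over partitions. For any universal kernel we then give a rule which builds the graph from sufficiently many unlabeled points and attains this risk within the same factor, simultaneously for all marginals. The rule uses an exhaustive search. The factor $\log^2 m$ is sharp for local averaging methods. It is sharp up to $(\log\log m)^2$ for all estimators that are linear in the labels, which includes every quadratic multi-penalty scheme with label-independent penalties and parameters. A high-dimensional version of the two moons shows that the number of unlabeled points cannot be bounded in terms of $m$ alone.

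**Keywords:** Learning theory, Manifold regularization, Semi-supervised learning, Minimax risk, Concentration of measure.

**Mathematics Subject Classification 2020:** 62G08, 68Q32, 68T05.

## 1 Introduction

Let $(X,d)$ be a compact metric space and let $\rho$ be a probability measure on $X\times[-1,1]$, with marginal $\nu$ on $X$ and regression function $f_\rho(x)=E(y|x)$. We observe independent labeled points $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$ and independent unlabeled points $x_{m+1},\dots,x_{m+n}$ from $\nu$. The task is to estimate $f_\rho$ in the norm $\|\cdot\|_\nu$ of $L^2(\nu)$. Belkin et al. [1] proposed the two-penalty scheme

$$f_{\mathbf z,\lambda}=\underset{f\in\mathcal H_K}{\operatorname{argmin}}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda_1\|f\|_K^2+\frac{\lambda_2}{mn}\sum_{i<j}\omega_{ij}(f(x_i)-f(x_j))^2\Big\},\tag{1}$$

where $\mathcal H_K$ is a reproducing kernel Hilbert space and the weights $\omega_{ij}\ge0$ describe a graph on the inputs.

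Rastogi [2] proved optimal rates for (1), and for more general second penalties, under a source condition. There $\lambda_2$ is taken so small that the rates are those of single-penalty regularization [3]. The advantage of the graph appears in the experiments of [2], where two labels suffice to classify the two moon data. This leaves open the question behind the method: does the graph penalty extract all the information that the marginal carries? We make the question precise by comparing (1), for each marginal separately, with the best estimator that knows this marginal exactly.

The optimality results known to us prescribe the geometry in advance. Green et al. [4] treat Laplacian smoothing in low dimension, with a density bounded above and below. Moscovich et al. [5] and Sanz-Alonso and Yang [6] work on smooth manifolds. Kpotufe [7] and Gottlieb et al. [8] use doubling conditions, and Bizeul and Klartag [9] study log-concave measures. Gains from unlabeled data are established in [10, 11, 12] for function classes that vary with the marginal. For a fixed concept class, the value of knowing the marginal goes back to Dudley et al. [13].

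There is also a general theory of near-optimal linear estimation in Gaussian models [14, 15, 16]. It loses the logarithm of the number of constraints defining the class, or a power of its type 2 constant. For a Lipschitz class these quantities grow with the size of $X$ and are not bounded in terms of $m$.

For Lipschitz regression functions we prove the following.

1. For every $X$ and $\nu$, the minimax risk with $\nu$ known equals an explicit partition functional, up to a factor $C\log^2m$ (Theorem 2.1).
2. With a universal kernel, enough unlabeled points and a graph computed from the inputs, scheme (1) attains this risk within a factor $C\log^2m$ for all $\nu$ at once (Theorem 3.1).
3. The factor cannot be improved for local averaging methods, and no linear estimator improves it by more than $(\log\log m)^2$ in the worst case (Theorem 4.1).
4. No method has such a guarantee on all spaces if the number of unlabeled points is bounded by a function of $m$ (Theorem 4.2). In particular, no supervised method has it.

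The main step is Proposition 2.3. It uses recursive sparse cuts, as in the expander decompositions of Kannan et al. [17], and the passage from isoperimetry to concentration due to Gromov and Milman [18]. It produces disjointly supported test functions, as do the higher-order Cheeger inequalities [19]. Funano and Shioya [20] studied a qualitative relative, the splitting of a space with few separated sets into concentrated pieces. The new ingredient is a weighting that combines all length scales with no further loss. The example in Theorem 4.1 is suggested by Austin's theorem [21] that Lipschitz functions for the supremum metric are close to functions of few coordinates.

### 1.1 Mathematical Preliminaries and Notations

Throughout, $m\ge2$, and $C$ denotes an absolute constant whose value may change. Partitions are finite and Borel. We write $\|f\|_m^2=\frac1m\sum_{i\le m}f(x_i)^2$, and similarly $\|f-\mathbf y\|_m$.

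**Assumption 1. (Smoothness)** *The regression function belongs to*
$$\mathcal F=\{f:X\to[-1,1]\ :\ |f(x)-f(x')|\le d(x,x')\text{ for all }x,x'\}.$$

The metric is arbitrary. Replacing $d$ by $\phi\circ d$, for a continuous, increasing, concave index function $\phi$ with $\phi(0)=0$, covers every such modulus of continuity. This includes Hölder conditions of order at most one. Let $\mathcal P_\nu$ be the set of measures $\rho$ with marginal $\nu$ that satisfy Assumption 1.

**Definition 1.1.** The minimax risk for the marginal $\nu$ is
$$\mathcal R_m(\nu)=\inf_{\hat f}\sup_{\rho\in\mathcal P_\nu}E\|\hat f-f_\rho\|_\nu^2 .$$
The infimum is over all estimators based on $m$ labeled points. They may be randomized and may depend on $\nu$, so unlabeled points cannot lower this quantity.

**Definition 1.2.** The *spread* of a set $A$, and that of a partition $P$, are
$$V_\nu(A)=\sup_{f\in\mathcal F}\ \min_{c\in[-1,1]}\int_A(f-c)^2d\nu,\qquad V_\nu(P)=\sum_{A\in P}V_\nu(A).$$
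The *partition functional* and the *packing functional* are
$$\Pi_m(\nu)=\inf_P\Big\{V_\nu(P)+\frac{|P|}m\Big\},\qquad \Psi_m(\nu)=\sup\sum_j\min\Big\{\|\psi_j\|_\nu^2,\frac1m\Big\}.$$
The supremum is over finite families of 1-Lipschitz functions $\psi_j:X\to[0,1]$ with $\psi_i\psi_j=0$ for $i\ne j$.

Both functionals are at least $1/m$. A set of large diameter can have small spread. For the uniform measure on the unit sphere $S^k$, the Poincaré inequality gives $V_\nu(S^k)\le1/k$.

The next assumption is used only in Section 3.

**Assumption 2. (Universal kernel)** *The kernel $K$ is continuous and $\mathcal H_K$ is dense in $C(X)$. We put $\kappa^2=\sup_xK(x,x)$.*

We shall also use a standard oracle inequality [22, Theorem 7.1]. If $\hat f$ minimizes $\|f-\mathbf y\|_m$ over a finite set $\mathcal G$ of $[-1,1]$-valued functions chosen independently of $\mathbf z$, then
$$E\|\hat f-f_\rho\|_\nu^2\le2E\min_{f\in\mathcal G}\|f-f_\rho\|_\nu^2+\frac{C\log(2|\mathcal G|)}m.\tag{2}$$

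## 2 Convergence Analysis

Propositions 2.1 and 2.2 are classical arguments which place $\mathcal R_m$ between $\Psi_m$ and $\Pi_m$, up to constants. Proposition 2.3 closes the gap for finitely supported measures, and Proposition 2.4 passes to general ones.

**Proposition 2.1.** *For every $\nu$ we have $\mathcal R_m(\nu)\ge\Psi_m(\nu)/32$.*

*Proof.* We use Assouad's method. Take a family as in Definition 1.2. Scaling its members down, we may assume $\|\psi_j\|_\nu^2\le1/m$ without changing the sum. For signs $\sigma_j$ put $f_\sigma=\frac14\sum_j\sigma_j\psi_j$. The sum is a difference of two maxima of 1-Lipschitz functions, so $f_\sigma\in\mathcal F$. Let $y\in\{-1,1\}$ have conditional mean $f_\sigma(x)$.

Changing $\sigma_j$ changes the conditional law of $y$ by a $\chi^2$-divergence at most
$$\frac{(\psi_j/2)^2}{1-1/16}\le\frac{\psi_j^2}2.$$
The two laws of $\mathbf z$ therefore have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$.

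On the set $\{\psi_j>0\}$, the squared $L^2(\nu)$ distances of any function from $\psi_j/4$ and from $-\psi_j/4$ sum to at least $\|\psi_j\|_\nu^2/8$. Averaged over $\sigma$, the expected loss on this set is thus at least $\|\psi_j\|_\nu^2/32$. These sets are disjoint, and we sum over $j$. □

For a partition $P$, merge all cells that contain no labeled point into the cell of $x_1$. Let $h_P$ be the function equal on each resulting cell to the mean of the labels in it.

**Proposition 2.2.** *For a fixed partition $P$ and $\rho\in\mathcal P_\nu$,*
$$E\|h_P-f_\rho\|_\nu^2\le V_\nu(P)+4|P|/m.$$

*Proof.* Let $A\in P$ have positive measure and contain $k$ labeled points. Let $f_A$ be the mean of $f_\rho$ on $A$ and let $h_A$ be the value of $h_P$ there. Then
$$\int_A(h_P-f_\rho)^2d\nu\le V_\nu(A)+\nu(A)(h_A-f_A)^2.$$
Given $k$, the expectation of $(h_A-f_A)^2$ is at most $1/k$ if $k\ge1$, and at most $4$ if $k=0$. Both are at most $4/(k+1)$. Since $k$ is binomial, $E(k+1)^{-1}\le1/(m\nu(A))$. □

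**Lemma 2.1.** *Let $\mu$ be a probability measure on $X$, let $r>0$ and $0<\beta\le1$, and suppose $V_\mu(A)>24r^2\mu(A)$. Then there are $f\in\mathcal F$ and $t\in\mathbb R$ such that $A_-=A\cap\{f\le t\}$ and $A_+=A\cap\{f>t\}$ have positive measure and*
$$\mu(A\cap\{|f-t|<\beta r\})\le\beta\min\{\mu(A_-),\mu(A_+)\}.\tag{3}$$

*Proof.* Suppose that no such pair exists. Fix $f\in\mathcal F$, let $a$ be a median of $f$ on $A$, and put $T(s)=\mu(A\cap\{f>a+s\})$. For $s\ge0$,
$$T(s)\ge(1+\beta)\,T(s+2\beta r).$$
This is trivial if the right side vanishes. Otherwise it follows from the failure of (3) at $t=a+s+\beta r$, where the minimum in (3) equals $T(s+\beta r)$. Since $T(0)\le\mu(A)/2$,
$$\int_A(f-a)_+^2d\mu=\int_0^\infty2sT(s)\,ds\le2\beta^2r^2\mu(A)\sum_{j\ge0}\frac{2j+1}{(1+\beta)^j}\le12r^2\mu(A).$$
The same bound holds for $-f$. Hence $V_\mu(A)\le24r^2\mu(A)$, a contradiction. □

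**Proposition 2.3.** *For every finitely supported probability measure $\mu$ on $X$,*
$$\Pi_m(\mu)\le C\log^2m\ \Psi_m(\mu).$$

*Proof.* Put $L=\lceil\log_2m\rceil$ and $\beta=1/(8L)$. We construct decreasing sets $U_r$ for the dyadic scales $r=2^{-L},\dots,\frac12,1$, beginning with $U_{2^{-L}}=\operatorname{supp}\mu$. For $x\in\operatorname{supp}\mu$, let $r(x)$ be the largest scale with $x\in U_r$. Define
$$W_r(A)=\int_A\min\{r(x),r\}^2d\mu(x),\qquad Q=\int r(x)^2d\mu(x).$$
The measure $W_r$ is determined as soon as the sets up to $U_r$ have been constructed. Call $A$ *light at scale $r$* if $W_r(A)\le L/m$.

*Step 1: the construction at a scale $r\le\frac12$.* Start from the trivial partition $\{X\}$. Suppose that a cell $A$ is not light and that
$$V_\mu(A\cap U_r)>24r^2\mu(A\cap U_r).$$
Apply Lemma 2.1 to $A\cap U_r$, and replace $A$ by $A\cap\{f\le t\}$ and $A\cap\{f>t\}$. *Mark* the points of $A\cap U_r$ at which $|f-t|<\beta r$. Repeat as long as possible. The process stops, because each cut divides a subset of the finite set $U_r$ into two nonempty parts.

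Let $\mathcal L_r$ be the collection of light terminal cells, and let $U_{2r}$ consist of the points of $U_r$ that lie in them.

At each cut, charge the marked mass to the child with smaller $W_r$-measure. By (3), it suffices to charge $\beta\mu(\{x\})$ to each point $x\in U_r$ of that child. Whenever a point is charged, the $W_r$-measure of its cell is at least halved. Also $W_r(X)\le1$, and a cell is cut only if its $W_r$-measure exceeds $L/m\ge2^{-L}$. So each point is charged at most $L$ times, and the marked points have mass at most $\mu(U_r)/8$.

Let $G_r$ be the set of points of $U_{2r}$ that were not marked at scale $r$. Then
$$\mu(G_r)\ge\mu(U_{2r})-\mu(U_r)/8.\tag{4}$$
Every cut uses a 1-Lipschitz function. Hence for $x\in G_r$, the open ball of radius $\beta r$ about $x$ lies in the cell of $\mathcal L_r$ that contains $x$.

*Step 2: the partition.* Let $P$ consist of $U_1$ and the sets $A\cap U_r$, where $r\le\frac12$ and $A$ is a terminal cell at scale $r$ that is not light. These sets partition $\operatorname{supp}\mu$. Add the rest of $X$ to one of them.

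On such a set $A\cap U_r$ we have $r(x)=r$, and the stopping rule bounds its spread by $24r^2\mu(A\cap U_r)$. Also $V_\mu(U_1)\le\mu(U_1)$. Thus $V_\mu(P)\le24Q$. Since $W_r(X)\le Q$, each of the $L$ scales contributes at most $mQ/L$ cells. Therefore
$$\Pi_m(\mu)\le25Q+1/m.\tag{5}$$

Let $\gamma(x)$ be the largest $r$ with $x\in G_r$, and let $\gamma(x)=0$ if there is none. Put $S=\sum_{r\le1}r^2\mu(U_r)\ge Q$. By (4),
$$\frac43\int\gamma^2d\mu\ge\sum_{r\le1/2}r^2\mu(G_r)\ge\frac{S-4^{-L}}4-\frac S8.$$
It follows that
$$Q\le11\int\gamma^2d\mu+1/m.\tag{6}$$

*Step 3: the packing.* In this step all scales are at most $\frac12$. For $A\in\mathcal L_r$ put
$$\varphi_{r,A}(x)=\min\{d(x,X\setminus A),\beta r\},\qquad H_r=\max_{A\in\mathcal L_r}\varphi_{r,A}.$$
Here the distance to the empty set is infinite, and an empty maximum is zero. For $\theta\in[0,\frac12]$ define
$$\psi_{r,A}=\min\Big\{(\varphi_{r,A}-\theta\beta r)_+,\ \min_{r'>r}(\theta\beta r'-H_{r'})_+\Big\}.$$
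These functions are 1-Lipschitz, with values in $[0,1]$. At most one of them is positive at any point. For two functions of the same scale this is clear. If one of scale $r'$ is positive at $x$, then $H_{r'}(x)>\theta\beta r'$, so all those of smaller scale vanish at $x$.

Choose $\theta$ uniformly from $[0,\frac12]$. Fix $x$ with $\gamma(x)=r>0$, so that $H_r(x)=\beta r$. Call $x$ *good* if
$$|H_{r'}(x)-\theta\beta r'|\ge\beta r/8\quad\text{for all }r'>r.$$
This fails with probability at most $\sum_{r'>r}r/(2r')\le\frac12$. So we can fix $\theta$ such that the good points carry at least half of $\int\gamma^2d\mu$.

For a good point $x$, let $s$ be the largest scale with $H_s(x)>\theta\beta s$. Then $s\ge\gamma(x)$. Assign $x$ to the pair $(s,A)$, where $A\in\mathcal L_s$ contains $x$. Every term in the minimum defining $\psi_{s,A}(x)$ is at least $\beta\gamma(x)/8$.

Let $\Gamma_{s,A}$ be the set of points assigned to $(s,A)$. On this set $\gamma(x)\le\min\{r(x),s\}$, so
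$$\int_{\Gamma_{s,A}}\gamma^2d\mu\le W_s(A)\le L/m.$$
Since $\beta^2L/64\le1$, we obtain
$$\min\Big\{\|\psi_{s,A}\|_\mu^2,\frac1m\Big\}\ge\frac{\beta^2}{64}\int_{\Gamma_{s,A}}\gamma^2d\mu.$$
Summing over $(s,A)$ gives $\int\gamma^2d\mu\le128\beta^{-2}\Psi_m(\mu)$. Together with (5), (6) and $\Psi_m\ge1/m$, this proves the proposition. □

**Proposition 2.4.** *Let $\pi$ be a Borel map from $X$ to a finite set $X_0\subset X$, with $d(x,\pi(x))\le m^{-1/2}$ for all $x$. Let $\mu$ be the image of $\nu$ under $\pi$. Then, for every partition $P$ of $X_0$,*
$$V_\nu(\pi^{-1}P)\le2V_\mu(P)+2/m,\qquad\Psi_m(\mu)\le6\Psi_m(\nu).$$

*Proof.* The first bound follows from $(f-c)^2\le2(f\circ\pi-c)^2+2/m$.

For a family as in Definition 1.2, at most two terms of $\sum_j(\psi_j(\pi(x))-\psi_j(x))^2$ are nonzero, so this sum is at most $2/m$. Also
$$\|\psi_j\|_\mu^2\le2\|\psi_j\|_\nu^2+2\|\psi_j\circ\pi-\psi_j\|_\nu^2.$$
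Hence $\Psi_m(\mu)\le2\Psi_m(\nu)+4/m\le6\Psi_m(\nu)$. □

**Theorem 2.1.** *For every compact metric space $X$, every Borel probability measure $\nu$ on $X$ and every $m\ge2$,*
$$\frac{\Pi_m(\nu)}{C\log^2m}\le\mathcal R_m(\nu)\le4\,\Pi_m(\nu),$$
*where $C$ is an absolute constant.*

*Proof.* The upper bound follows from Proposition 2.2. By compactness there is a map $\pi$ as in Proposition 2.4. Propositions 2.3 and 2.4 give
$$\Pi_m(\nu)\le2\Pi_m(\mu)+2/m\le C\log^2m\ \Psi_m(\nu).$$
Proposition 2.1 completes the proof. □

## 3 Parameter Choice Rules

We now choose the weights and the regularization parameters in (1) without knowledge of $\nu$. All edges of our graph meet a labeled point. This prevents the solution from fitting the labels by narrow spikes, an idea related to the reweighting of Shi et al. [23].

Fix points $c_1,\dots,c_N$ such that every point of $X$ is within $\frac12m^{-1/2}$ of one of them.

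**Algorithm 1** Choice of the graph

1. Draw $\tau$ uniformly from $[\frac12m^{-1/2},m^{-1/2}]$, independently of the data. Let $\pi(x)$ be the first $c_l$ with $d(x,c_l)\le\tau$.
2. Let $\hat\mu$ be the empirical distribution of $\pi(x_{m+1}),\dots,\pi(x_{m+n})$. Choose a partition $\hat P$ of $\{c_1,\dots,c_N\}$ that minimizes $V_{\hat\mu}(P)+|P|/m$.
3. In $\pi^{-1}\hat P$, merge the cells without labeled points into the cell of $x_1$. For $i\le m$, let $A_i$ be the resulting cell that contains $x_i$.
4. Put $\omega_{ij}=1$ if $i\le m<j$ and $x_j\in A_i$. Put $\omega_{ij}=0$ for all other pairs $i<j$.

Write $h=h_{\pi^{-1}\hat P}$ for the corresponding cell means, and $\mu$ for the image of $\nu$ under $\pi$. Expectations below include $\tau$.

**Proposition 3.1.** *If $n\ge m^2N$ and $\rho\in\mathcal P_\nu$, then $E\|h-f_\rho\|_\nu^2\le4E\,\Pi_m(\mu)+34/m$.*

*Proof.* Condition on $\tau$. For every partition $P$,
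$$|V_{\hat\mu}(P)-V_\mu(P)|\le4\sum_l|\hat\mu(c_l)-\mu(c_l)|.$$
The sum has expectation at most $\sqrt{N/n}\le1/m$. Hence
$$E\big(V_\mu(\hat P)+|\hat P|/m\big)\le\Pi_m(\mu)+8/m.$$
The partition $\hat P$ is independent of $\mathbf z$, so Propositions 2.2 and 2.4 give the claim. □

**Proposition 3.2.** *Under Assumption 2 there are $\lambda_1,\lambda_2>0$ and $n_1$, depending only on $X$, $K$ and $m$, with the following property. For every $\rho$ and $n\ge n_1$, the solution of (1) with the weights of Algorithm 1 satisfies*
$$E\|f_{\mathbf z,\lambda}-h\|_\nu^2\le100/m.$$

*Proof.* Put $\eta=m^{-2}$ and $\lambda_2=mN/\eta^2$, and write $f=f_{\mathbf z,\lambda}$. The functional in (1) is
$$\mathcal J(g)=\|g-\mathbf y\|_m^2+\lambda_1\|g\|_K^2+\lambda_2\mathcal I_n(g),$$
where $\mathcal I_n$ is the empirical version, over the unlabeled points, of
$$\mathcal I(g)=\frac1m\sum_{i=1}^m\int_{A_i}(g(x_i)-g(x))^2d\nu(x).$$

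*Step 1: a comparison function.* For $a>0$ let
$$G=\{x:|d(x,c_l)-\tau|\ge a\text{ for all }l\}.$$
A fixed point lies outside $G$ with probability at most $4Na\sqrt m$. Two points of $G$ with different images under $\pi$ are at distance at least $2a$. So $h|_G$ extends to a $(1/a)$-Lipschitz function from $X$ to $[-1,1]$.

Such functions form a compact subset of $C(X)$. By Assumption 2, for each $b>0$ there is $R=R(a,b)>0$ such that each of them is uniformly within $b$ of some $g\in\mathcal H_K$ with $\|g\|_K\le R$. For the extension of $h|_G$ this gives
$$|g-h|\le e:=b+2\cdot\mathbf 1_{X\setminus G}.$$
Choose $a$ and $b$ with $2b^2+32Na\sqrt m\le\eta^2/\lambda_2$, and put $\lambda_1=\eta^2/R^2$. Then $Ee(x_j)^2\le\eta^2/\lambda_2$ for every input $x_j$.

Since $h$ is constant on each cell,
$$\mathcal I_n(g)\le\Delta:=2\|e\|_m^2+\frac2n\sum_{j>m}e(x_j)^2,\qquad E\Delta\le4\eta^2/\lambda_2.$$
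From $\mathcal J(f)\le\mathcal J(g)$ we get
$$\|f-\mathbf y\|_m\le\|h-\mathbf y\|_m+\|e\|_m+\eta+\sqrt{\lambda_2\Delta}.\tag{7}$$

*Step 2: the solution is nearly constant on cells.* From $\mathcal J(f)\le\mathcal J(0)\le1$ we have $\|f\|_K^2\le1/\lambda_1$ and $\mathcal I_n(f)\le1/\lambda_2$. With $K_x=K(x,\cdot)$, consider the operators
$$T_{il}(x)=\mathbf 1_{\{\pi(x)=c_l\}}(K_{x_i}-K_x)\otimes(K_{x_i}-K_x).$$
Their Hilbert–Schmidt norms are at most $4\kappa^2$. Each $A_i$ is a union of fibers of $\pi$, so
$$|\mathcal I(f)-\mathcal I_n(f)|\le\frac1{m\lambda_1}\sum_{i,l}\Big\|\frac1n\sum_{j>m}T_{il}(x_j)-\int T_{il}\,d\nu\Big\|_{HS}.$$
Given $\tau$ and $\mathbf z$, the right side has expectation at most $4\kappa^2N/(\lambda_1\sqrt n)$. For $n\ge n_1:=(4\kappa^2N\lambda_2/\lambda_1)^2$ it follows that
$$E(\mathcal I(f)\mid\tau,\mathbf z)\le2/\lambda_2.$$

Let $p$ be the smallest $\nu$-measure of a fiber of $\pi$ that contains a labeled point. It depends only on $\tau$ and $\mathbf z$, it is positive almost surely, and $E(1/p)\le mN$. Let $\bar f$ equal, on each cell $A_i$, the $\nu$-mean of $f$ over that cell. Then
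$$\mathcal I(f)=\frac1m\sum_{i=1}^m\Big(\nu(A_i)(f(x_i)-\bar f(x_i))^2+\int_{A_i}(f-\bar f)^2d\nu\Big).$$
Thus $\|f-\bar f\|_m^2\le\mathcal I(f)/p$ and $\|f-\bar f\|_\nu^2\le m\mathcal I(f)$. Both have expectation at most $2\eta^2$.

*Step 3: conclusion.* By (7) and Step 2,
$$\|\bar f-\mathbf y\|_m\le\|h-\mathbf y\|_m+Z,$$
where $Z\ge0$ and $EZ^2\le36\eta^2$. The function $h$ is the least squares fit among functions that are constant on the cells, and $\|h-\mathbf y\|_m\le1$. By Pythagoras, $\|\bar f-h\|_m^2\le2Z+Z^2$.

Every cell contains a labeled point, so $\|\bar f-h\|_\nu^2\le m\|\bar f-h\|_m^2$. Altogether
$$E\|f-h\|_\nu^2\le4\eta^2+96m\eta\le100/m.\qquad\square$$

**Theorem 3.1.** *Let $X$ be a compact metric space, let $K$ satisfy Assumption 2 and let $m\ge2$. There are $\lambda_1,\lambda_2>0$ and $n_0$, depending only on $X$, $K$ and $m$, with the following property. If $n\ge n_0$, then scheme (1) with the weights of Algorithm 1 satisfies, for every marginal $\nu$,*
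$$\sup_{\rho\in\mathcal P_\nu}E\|f_{\mathbf z,\lambda}-f_\rho\|_\nu^2\le C\log^2m\ \Psi_m(\nu)\le32C\log^2m\ \mathcal R_m(\nu),$$
*where $C$ is an absolute constant.*

*Proof.* Take $n_0=\max\{m^2N,n_1\}$. Since $\Pi_m\ge1/m$, Propositions 3.1 and 3.2 bound the risk by $C\,E\,\Pi_m(\mu)$. Now apply Propositions 2.3, 2.4 and 2.1. □

The index function can be selected from a long list at no further cost.

**Corollary 3.1.** *Let $m\ge4$, let Assumption 2 hold, and let $\phi_1,\dots,\phi_q$ be concave index functions with $\log q\le\log^2m$. For each metric $\phi_l\circ d$, compute the estimator of Theorem 3.1 from the first $\lceil m/2\rceil$ labels, with $n$ large enough for all $q$ metrics. Clip these estimators to $[-1,1]$ and select the one with least squared error on the remaining labels. Then, for every $l$ and every $\nu$, the selected estimator satisfies the bound of Theorem 3.1 for the metric $\phi_l\circ d$, with a larger absolute constant.*

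*Proof.* Use (2), the inequality $\Psi_{\lceil m/2\rceil}\le2\Psi_m$, and $\log(2q)/m\le C\log^2m\ \Psi_m$. □

**Remark 3.1.** No logarithm is lost in the classical rates. If $k$ balls of radius $s$ cover the support of $\nu$, then $\Pi_m(\mu)\le(s+m^{-1/2})^2+k/m$. When $k=O(s^{-D})$, the proof of Theorem 3.1 therefore gives the risk $O(m^{-2/(2+D)})$.

## 4 Realization on Two Examples

The first example shows that the logarithmic loss is real. The second shows that the unlabeled points are indispensable.

### 4.1 The cube

Call an estimator a *local averaging rule* if it has the form $\sum_{i\le m}w_i(x)y_i$, where the weights do not depend on the labels and $\sum_i|w_i(x)|\le1$. The weights may depend on all inputs and on $\nu$.

**Theorem 4.1.** *Let $X=[0,1]^D$ with the supremum metric, let $\nu$ be uniform, and let $m$ be sufficiently large.*

*(i) If $D=\lceil288\log(2m)\rceil$, then $\mathcal R_m(\nu)\le C/\log^2m$. Every local averaging rule has worst-case risk at least $1/24$ on $\mathcal P_\nu$, and $\Pi_m(\nu)\ge1/96$.*

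*(ii) If $D=\lceil\exp(m^{1/4})\rceil$, then $\mathcal R_m(\nu)\le C(\log\log m/\log m)^2$. Every estimator whose values lie in a subspace of $L^2(\nu)$ of dimension at most $D/2$, chosen without the labels, has worst-case risk at least $1/24$ on $\mathcal P_\nu$.*

Part (i) shows that the factor in Theorem 2.1 is sharp. Given the inputs, an estimator that is linear in the labels ranges over a subspace of dimension at most $m$. So part (ii) applies to (1), and to the general multi-penalty scheme of [2], with any kernel, penalties and parameters chosen without the labels. It also applies to any label-dependent choice among $D/(2m)$ such estimators.

The proof rests on an entropy bound for $\mathcal F$, and we begin with Boolean functions. Let $\chi$ be a $\{0,1\}$-valued function of the first $B$ binary digits of the $D$ coordinates, with Fourier–Walsh coefficients $\hat\chi(S)$. Let $x^{a,b}$ be the point $x$ with digit $b$ of coordinate $a$ reversed. Put $w(S)=\sum_{(a,b)\in S}b$ and
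$$I(\chi)=\sum_{a,b}b\;\nu\{x:\chi(x)\ne\chi(x^{a,b})\}=4\sum_Sw(S)\hat\chi(S)^2.\tag{8}$$
This quantity dominates the usual total influence.

We use the following theorem of Kelman et al. [24, Theorem 1.2], which is needed only for part (ii).

*For every $\eta>0$ there is $C_\eta$ with this property. If a Boolean function $\chi$ has total influence at most $J\operatorname{Var}\chi$, where $J\ge2$, then the squares of its Fourier coefficients of modulus at most $J^{-C_\eta J}$ sum to at most $\eta\operatorname{Var}\chi$.*

**Lemma 4.1.** *Let $0<\eta,\delta<1$ and $J\ge2$. With $C_\eta$ sufficiently large, put*
$$T=\big(e(1+D/J)\big)^J,\qquad T'=\min\{T,J^{C_\eta J}\}.$$
*There is a family $\mathcal B$ of Boolean functions with $\log|\mathcal B|\le C_\eta T'\log(T/\delta)$ such that every $\chi$ as above has an approximant $\chi'\in\mathcal B$ with*
$$\nu\{\chi\ne\chi'\}\le4\big(\eta E\chi+I(\chi)/J+\eta\delta^2\big).$$

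*Proof.* With $u=J/(J+D)$, the number of sets $S$ with $w(S)\le J$ is at most
$$u^{-J}\prod_{b\ge1}(1+u^b)^D\le u^{-J}e^{Du/(1-u)}=T.$$

If $\operatorname{Var}\chi\le I(\chi)/J$, keep only the constant term of $\chi$. Otherwise keep the constant term and the terms with $w(S)\le J$ whose coefficients exceed the threshold in the quoted theorem. By Parseval's identity at most $T'$ terms are kept, after enlarging $C_\eta$. By (8) and the quoted theorem, the discarded part has squared norm at most $\eta E\chi+I(\chi)/J$ in both cases.

Replace the vector of kept coefficients by a point of a fixed $\sqrt\eta\,\delta$-net of the unit ball, and call the resulting polynomial $s$. Put $\chi'=\mathbf 1_{\{s>1/2\}}$. Then $\nu\{\chi\ne\chi'\}\le4\|\chi-s\|_\nu^2$, which gives the error bound. There are at most $(3(T+1)/(\sqrt\eta\,\delta))^{T'}$ choices of $s$. □

**Proposition 4.1.** *Let $0<\delta\le\frac12$. For suitable absolute constants $\eta$ and $C_0\ge1$, let $T$ and $T'$ be as in Lemma 4.1 with $J=\lceil C_0/\delta\rceil$. Then $\mathcal F$ contains a $\delta$-net for $\|\cdot\|_\nu$ whose cardinality has logarithm at most $CT'\log^2T$.*

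*Proof.* Let $g:X\to[0,2]$ be 2-Lipschitz and put $M=\|g\|_\nu+\delta$. We first approximate $g$ within $M/20$ by a member of a fixed finite family.

Put $\varepsilon=1/280$ and $q=1+\varepsilon$, and choose $B$ with $2^{1-B}\le\varepsilon\delta$. Let $[x]$ be $x$ truncated to $B$ digits in each coordinate. For $v\in[0,2^{-B})^D$ put $g_v(x)=g([x]+v)$, so that $|g_v-g|\le\varepsilon\delta$. For $\theta\in[0,1]$ and $k\in\mathcal K:=\{k\in\mathbb Z:\varepsilon\delta\le q^k\le2\}$ put
$$\chi_k=\mathbf 1_{\{g_v>q^{k+\theta}\}},\qquad\tilde g=\sum_{k\in\mathcal K}(q^k-q^{k-1})\chi_k.$$
The sum telescopes, and $|\tilde g-g_v|\le2\varepsilon g_v+4\varepsilon\delta$. Hence
$$\|\tilde g-g\|_\nu\le7\varepsilon M=M/40.$$

Choose $v$ and $\theta$ uniformly at random. Then $[x]+v$ is uniform on $X$. Reversing digit $b$ moves a coordinate by $2^{-b}$, and $\sum_a|\partial_ag|\le2$ almost everywhere. Therefore
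$$\begin{aligned}\log q\cdot E\sum_{k\in\mathcal K}q^{3(k+\theta)}I(\chi_k)&\le E\int_0^\infty t^2I(\mathbf 1_{\{g_v>t\}})\,dt\\&=\sum_{a}\sum_{b\le B}\frac b3\int|g(x)^3-g(x^{a,b})^3|\,d\nu(x)\\&\le\sum_{a,b}b\,2^{1-b}\int g^2|\partial_ag|\,d\nu\ \le\ 8\|g\|_\nu^2.\end{aligned}$$
Since $q^k\ge\varepsilon\delta$ on $\mathcal K$, we can fix $v$ and $\theta$ with
$$\sum_{k\in\mathcal K}q^{2k}I(\chi_k)\le CM^2/\delta.$$
Summing geometric series also gives $\sum_{k\in\mathcal K}q^{2k}E\chi_k\le CM^2$ and $\sum_{k\in\mathcal K}q^{2k}\le C$.

Obtain $g'$ from $\tilde g$ by replacing each $\chi_k$ with its approximant $\chi_k'\in\mathcal B$. At each point, $|\tilde g-g'|$ is at most the largest $q^k$ for which $\chi_k\ne\chi_k'$ there. So
$$\|\tilde g-g'\|_\nu^2\le\sum_{k\in\mathcal K}q^{2k}\nu\{\chi_k\ne\chi_k'\}\le C\Big(\eta+\frac1{J\delta}\Big)M^2.$$
For small $\eta$ and large $C_0$ this is at most $(M/40)^2$, as required.

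Apply this to the positive and negative parts of $f-f'$, where $f,f'\in\mathcal F$. We obtain a family $\mathcal G$ with $|\mathcal G|\le|\mathcal B|^{2|\mathcal K|}$ such that every such difference is within $(\|f-f'\|_\nu+\delta)/10$ of $\mathcal G$.

Let $s\ge\delta$, and consider the part of $\mathcal F$ in a ball of radius $s$ centered in $\mathcal F$. It is covered by $|\mathcal G|$ balls of radius $s/5$, and hence by $|\mathcal G|$ balls of radius $s/2$ centered in $\mathcal F$. Starting from $s=1$, we obtain a $\delta$-net after $\lceil\log_2(1/\delta)\rceil$ steps. The logarithm of its size is at most
$$C\log^2(2/\delta)\,T'\log(T/\delta).$$
The claim follows because $\log T\ge J\ge1/\delta$. □

*Proof of Theorem 4.1.* By (2) and Proposition 4.1,
$$\mathcal R_m(\nu)\le C\big(\delta^2+T'\log^2T/m\big).$$
In case (i), take $\delta=C_1/\log m$. For a large absolute constant $C_1$ we have $T\le\sqrt m$. In case (ii), take $\delta=C_1\log\log m/\log m$. For large $C_1$ we have $T'\le m^{1/4}$ and $\log T\le Cm^{1/4}\log m$. This proves both upper bounds.

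For the lower bounds, use noiseless labels from the centered coordinate functions $f_a(x)=x^{(a)}-\frac12$, $a=1,\dots,D$. They belong to $\mathcal F$ and are orthogonal, with squared norm $1/12$. Write $u(x)=(f_a(x))_{a\le D}$.

For a local averaging rule, the sum over $a$ of the squared errors at $x$ is
$$\Big|u(x)-\sum_iw_i(x)u(x_i)\Big|^2\ge|u(x)|^2-2\max_{i\le m}|\langle u(x),u(x_i)\rangle|.$$
For an independent test point $x\sim\nu$, each inner product is a sum of $D$ independent centered variables bounded by $\frac14$. So the maximum has expectation at most $\frac14\sqrt{2D\log(2m)}$. In case (i) the risk, averaged over $a$, is therefore at least
$$\frac1{12}-\sqrt{\frac{\log(2m)}{2D}}\ge\frac1{24}.$$
Since $h_P$ is a local averaging rule, Proposition 2.2 gives $\Pi_m(\nu)\ge1/96$.

Finally, by Bessel's inequality, the squared distances of $f_1,\dots,f_D$ from a subspace of dimension at most $D/2$ sum to at least $D/24$. The law of the subspace does not depend on $a$, so averaging over $a$ proves (ii). □

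### 4.2 Two moons in high dimension

In the plane, the two moons can be recognized from a modest sample. We now construct two clusters which no sample of prescribed size reveals.

**Theorem 4.2.** *For all $m\ge2$ and $n\ge0$ there are a Euclidean unit sphere $X$ and a family of measures $\rho$ satisfying Assumption 1 with the following properties.*

*(i) Every marginal $\nu$ in the family has $\mathcal R_m(\nu)\le12/m$.*

*(ii) Every estimator that uses only $m$ labeled and $n$ unlabeled points has worst-case risk at least $1/4$ over the family.*

*Proof.* Let $\alpha(s)$ be the number $\frac\pi4+s/\sqrt m$ clipped to $[0,\frac\pi2]$. For $u\in\mathbb R^k$ define the unit vector
$$\Phi(u)=\bigotimes_{a=1}^k\big(\cos\alpha(u_a),\sin\alpha(u_a)\big)\in\mathbb R^{2^k}.$$
Then
$$|\Phi(u)-\Phi(v)|^2=2-2\prod_a\cos(\alpha(u_a)-\alpha(v_a))\le|u-v|^2/m.\tag{9}$$
The vectors $\Phi(u)$ and $\Phi(v)$ are orthogonal as soon as $\alpha(u_a)=0$ and $\alpha(v_a)=\frac\pi2$ for one index $a$. For independent standard Gaussian vectors $u$ and $v$, the probability of this tends to one as $k\to\infty$. Fix $k$ so that $m+n+1$ independent copies of $\Phi(u)$ are pairwise orthogonal with probability at least $\frac12$.

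Let $X$ be the unit sphere of $\mathbb R^{2^k}\oplus\mathbb R^{2^k}$. For an orthogonal matrix $O$, define $\rho_O$ as follows. Draw a standard Gaussian vector $u$ and an independent uniform sign $\sigma$. Put $x=O(\Phi(u),0)$ if $\sigma=1$, and $x=O(0,\Phi(u))$ if $\sigma=-1$. Put $y=\sigma/\sqrt2$. If $P_+$ and $P_-$ are the projections on the two rotated summands, the regression function is $(|P_+x|-|P_-x|)/\sqrt2$, which belongs to $\mathcal F$.

By (9) and the Gaussian Poincaré inequality, each function in $\mathcal F$ has variance at most $1/m$ on each cluster. A partition into two cells that separates the clusters gives $\Pi_m(\nu)\le3/m$. Theorem 2.1 then gives (i).

For (ii), draw $O$ from Haar measure and add an independent test point to the sample. Condition on the event that all $m+n+1$ vectors $\Phi(u)$ are pairwise orthogonal. This event is independent of the signs. Whatever the signs are, the inputs then form a uniformly random orthonormal frame. So the sign of the test point is independent of the training data and of the test input, and the conditional mean squared error is at least $\frac12$. The average risk is therefore at least $\frac14$. □

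**Remark 4.1.** On this family, Theorem 3.1 gives manifold regularization the risk $O(\log^2m/m)$ once it has $n_0$ unlabeled points. Every supervised method has worst-case risk at least $1/4$. This includes single-penalty regularization with any kernel and any parameter choice rule.

## 5 Conclusion

For bounded outputs and Lipschitz regression functions on a compact metric space, a graph penalty can capture the whole statistical value of the marginal distribution, up to a factor $C\log^2m$. This needs no manifold, density or dimension assumption. What governs the risk is how well the marginal splits into pieces on which Lipschitz functions concentrate. The exponent of the logarithm cannot be lowered by adding further label-independent quadratic penalties.

The results have three limitations. Algorithm 1 searches over all partitions of a net, and we do not know an efficient rule with the same guarantee. Smoothness of order above one is not covered. For general linear estimators, a gap of $(\log\log m)^2$ remains between Theorems 3.1 and 4.1.

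## References

[1] M. Belkin, P. Niyogi, and V. Sindhwani, "Manifold regularization: A geometric framework for learning from labeled and unlabeled examples," *J. Mach. Learn. Res.*, vol. 7, pp. 2399–2434, 2006.

[2] A. Rastogi, "Manifold learning via multi-penalty regularization," *Int. J. Artif. Intell. Appl.*, 2017, DOI 10.5121/ijaia.2017.8506.

[3] A. Caponnetto and E. De Vito, "Optimal rates for the regularized least-squares algorithm," *Found. Comput. Math.*, vol. 7, no. 3, pp. 331–368, 2007.

[4] A. Green, S. Balakrishnan, and R. J. Tibshirani, "Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs," in *AISTATS*, 2021.

[5] A. Moscovich, A. Jaffe, and B. Nadler, "Minimax-optimal semi-supervised regression on unknown manifolds," in *AISTATS*, 2017.

[6] D. Sanz-Alonso and R. Yang, "Unlabeled data help in graph-based semi-supervised learning: A Bayesian nonparametrics perspective," *J. Mach. Learn. Res.*, vol. 23, 2022.

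[7] S. Kpotufe, "k-NN regression adapts to local intrinsic dimension," in *Advances in Neural Information Processing Systems*, 2011.

[8] L.-A. Gottlieb, A. Kontorovich, and R. Krauthgamer, "Efficient regression in metric spaces via approximate Lipschitz extension," *IEEE Trans. Inform. Theory*, vol. 63, no. 8, 2017.

[9] P. Bizeul and B. Klartag, "Entropy and learning of Lipschitz functions under log-concave measures," arXiv preprint, 2025.

[10] A. Singh, R. Nowak, and X. Zhu, "Unlabeled data: Now it helps, now it doesn't," in *Advances in Neural Information Processing Systems*, 2008.

[11] P. Niyogi, "Manifold regularization and semi-supervised learning: Some theoretical analyses," *J. Mach. Learn. Res.*, vol. 14, pp. 1229–1250, 2013.

[12] M. Azizyan, A. Singh, and L. Wasserman, "Density-sensitive semisupervised inference," *Ann. Statist.*, vol. 41, no. 2, 2013.

[13] R. M. Dudley, S. R. Kulkarni, T. Richardson, and O. Zeitouni, "A metric entropy bound is not sufficient for learnability," *IEEE Trans. Inform. Theory*, vol. 40, no. 3, 1994.

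[14] A. Javanmard and L. Zhang, "The minimax risk of truncated series estimators for symmetric convex polytopes," in *IEEE International Symposium on Information Theory*, 2012.

[15] A. Juditsky and A. Nemirovski, "Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss," *Ann. Statist.*, vol. 46, no. 4, 2018.

[16] M. Neykov, "Polynomial-time near-optimal estimation over certain type-2 convex bodies," arXiv:2512.22714.

[17] R. Kannan, S. Vempala, and A. Vetta, "On clusterings: Good, bad and spectral," *J. ACM*, vol. 51, no. 3, pp. 497–515, 2004.

[18] M. Gromov and V. D. Milman, "A topological application of the isoperimetric inequality," *Amer. J. Math.*, vol. 105, no. 4, pp. 843–854, 1983.

[19] J. R. Lee, S. Oveis Gharan, and L. Trevisan, "Multiway spectral partitioning and higher-order Cheeger inequalities," *J. ACM*, vol. 61, no. 6, 2014.

[20] K. Funano and T. Shioya, "Concentration, Ricci curvature, and eigenvalues of Laplacian," *Geom. Funct. Anal.*, vol. 23, 2013.

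[21] T. Austin, "On the failure of concentration for the $\ell^\infty$-ball," *Israel J. Math.*, vol. 211, 2016.

[22] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*. New York: Springer, 2002.

[23] Z. Shi, S. Osher, and W. Zhu, "Weighted nonlocal Laplacian on interpolation from sparse data," *J. Sci. Comput.*, vol. 73, 2017.

[24] E. Kelman, G. Kindler, N. Lifshitz, D. Minzer, and M. Safra, "Towards a proof of the Fourier–entropy conjecture?," *Geom. Funct. Anal.*, vol. 30, 2020.
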